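# What a Distribution over Clusters Identifies: Causal Directions, Cycles and Effects without Access to Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters seeks the causal relations among groups of variables without examining the variables themselves. Constraint-based approaches use conditional independencies between whole clusters and usually require an acyclic cluster graph. We determine what the entire joint distribution of the clusters identifies when each cluster is recorded through an unknown nonlinear change of coordinates. The underlying DAG, the partition, and all mechanisms confined to one cluster are arbitrary. The other mechanisms are nonparametric and typical in the sense of Baire category.

We prove that a property of the DAG is identifiable if and only if it is determined by the restriction of the characteristic imset to sets that meet at least two clusters, up to renaming variables within clusters. Two elementary moves generate the resulting equivalence classes. A minimum-cost principle learns them, and their invariant orientations can be computed in polynomial time. When no edge between clusters is reversible, one observational distribution determines the cluster graph, including its cycles, and every cluster-level causal effect. This can happen with only two clusters, where independence tests orient nothing.

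## 1 Introduction

Causal discovery asks how much of a causal diagram can be read from an observational distribution. When all variables are measured individually, the classical answer is the Markov equivalence class [19]. Often, however, the objects of interest are clusters, such as brain regions, gene sets or measurement modalities. Their relations are summarized by a cluster graph, which has an arrow $X\to Y$ whenever a variable in $X$ is a parent of a variable in $Y$ [2].

Anand, Ribeiro, Tian, Hripcsak and Bareinboim [1] study how to learn this graph from the distribution over clusters, with no access to relations among variables. Their algorithm, CLOC, tests conditional independence between whole clusters. It assumes that the partition is *admissible*, meaning that the cluster graph is acyclic. They leave inadmissible partitions open, and they use simulations to measure how much is lost relative to discovery over variables [1, Appendices C.2 and D].

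We ask what the distribution over clusters determines when all of it is used. To make the absence of variable-level access precise, we let each cluster be recorded through an unknown diffeomorphism. Independencies between clusters survive such changes of coordinates, so every method based on them fits this setting.

Consider two clusters $X=\{x_1,x_2\}$ and $Y=\{y_1,y_2\}$ and the following DAGs.

| DAG | Edges | Cluster graph |
|---|---|---|
| $G_1$ | $x_1\to y_2\leftarrow y_1$ | $X\to Y$ |
| $G_2$ | $y_1\to x_2\leftarrow x_1$ | $X\leftarrow Y$ |
| $G_3$ | all four edges above | $X\rightleftarrows Y$ |

The only available test reports dependence in all three cases. One might expect the full distribution to be no more helpful. Inside a cluster, a change of coordinates can remove all dependence [13]. For two jointly Gaussian clusters, canonical correlation analysis gives coordinates in which either direction fits equally well. Yet we show that, for typical mechanisms, these three DAGs are distinguishable. In $G_3$, both $P(Y\mid do(X))$ and $P(X\mid do(Y))$ are identified without knowledge of the graph.

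**Summary of Contributions**

1. Section 2 introduces the *crossing imset* of a DAG and a corresponding faithfulness condition. The main technical result is that this condition is typical for every DAG and every partition (Theorem 1).
2. Section 3 characterizes equality of crossing imsets (Theorem 2) and proves that this invariant is exactly what is identifiable (Theorem 3). It gives a sound and complete learning principle that allows cyclic cluster graphs (Theorem 4). It also describes all acyclic cluster graphs compatible with a given law (Theorem 5).
3. Section 4 gives a necessary and sufficient condition for identifying all cluster-level effects throughout an equivalence class (Theorem 6).

### 1.1 Related work and Preliminaries

Parviainen and Kaski [16] and Wahl, Ninad and Runge [21] study the limits of independence tests over groups. The approach of [1] is extended to latent confounding in [3]. Methods that orient two groups use linear mechanisms in given coordinates [14], or tests on individual variables [20]. Calculi for effects in cyclic cluster graphs take the graph as known [10, 22].

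The closest results come from causal representation learning. Morioka and Hyvärinen [15] use the observation model adopted here, with pairwise interactions that share one potential function. Under conditions on the graph, they recover the variables, and the weights between groups up to scaling and transposition. Sun et al. [18] allow nonparametric mechanisms and recover the variables under a sparsity condition. Zhang et al. [23] use sparsity together with multiple distributions. These works give sufficient conditions for recovery. Our characterization is necessary and sufficient, holds for every DAG, and orients edges even when the variables cannot be recovered.

We borrow several ideas: independence between functions of observed variables as causal evidence [5, 11], topological typicality of faithfulness [4], characteristic and standard imsets [12, 17], covered edge reversals [6], sink elimination [8], and valuations on subspace arrangements [9].

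**Notation.** A finite set $V$ is partitioned into clusters, and $[v]$ is the cluster of $v$. In a DAG, $pa(v)$ is the parent set of $v$ and $fa(v)=pa(v)\cup\{v\}$. A set or an edge is *crossing* if it meets at least two clusters. A variable is a *receiver* if it has a parent outside its cluster. A *relabeling* is a permutation of $V$ that preserves each cluster. An edge $u\to v$ is *covered* if $pa(v)=fa(u)$. We write $\mathbb R^S$ for the subspace of $\mathbb R^V$ of vectors supported in $S$, and $p_S$ for the marginal of a density $p$ on $S$.

## 2 Crossing imsets: a graphical object for clusters in unknown coordinates

### 2.1 Representing a distribution over clusters

**Definition 1 (Systems and cluster laws).** A *system* $(G,p)$ consists of a DAG $G$ on $V$ and a density $p=\prod_v p_v(x_v\mid x_{pa(v)})$. Each *mechanism* $p_v$ is continuous and strictly positive on $[0,1]^{fa(v)}$ and integrates to one in $x_v$.

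Cluster $X$ is recorded as $g_X(x_X)$, where the *encoding* $g_X$ is an unknown $C^2$ diffeomorphism from $(0,1)^X$ onto a fixed submanifold of a Euclidean space. The *cluster law* is the joint law of the records.

Encodings need not extend to the boundary, so a record may range over all of $\mathbb R^{|X|}$.

A *re-encoding* is a tuple $h=(h_X)$ of $C^2$ diffeomorphisms of the open cubes $(0,1)^X$. We call $(G',h)$ a *representation* of $p$ if the image density $h_*p$ is the density of a system on $G'$. Taking $h_X=(g'_X)^{-1}\circ g_X$ shows that representations are exactly the alternative explanations of the same cluster law.

Some assumption must exclude degenerate mechanisms. A cluster graph says nothing about the inside of a cluster, so we allow this assumption to constrain only the receivers. Smooth mechanisms carry the $C^\infty$ topology, and a set is *comeager* if its complement is a countable union of nowhere dense sets.

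**Definition 2 (Typical class).** A class $\mathcal T$ of systems is *typical* if the following holds for every DAG and every set $N$ of its non-receivers, including $N=\emptyset$. Whichever smooth mechanisms are fixed for $N$, a comeager set of smooth mechanisms for $V\setminus N$ gives systems in $\mathcal T$.

A function $\Phi$ of DAGs is *identifiable over $\mathcal T$* if $\Phi(G)=\Phi(G')$ whenever systems in $\mathcal T$ on $G$ and $G'$ have the same cluster law under some encodings.

### 2.2 The crossing imset

A set $S$ is *characteristic* for $G$ if $v\in S\subseteq fa(v)$ for some $v$. By acyclicity this $v$ is unique, and we call it the *sink* of $S$. The characteristic imset [12] records these sets.

**Definition 3 (Crossing imset).** The *crossing imset* $\chi(G)$ is the collection of crossing characteristic sets of $G$. Its geometric form is
$$\Lambda(G)=\{\xi\in\mathbb R^V:\operatorname{supp}\xi\in\chi(G)\}.$$

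**Example 1.** We have $\chi(G_1)=\{\{x_1,y_2\},\{x_1,y_1,y_2\}\}$ and $\chi(G_2)=\{\{x_2,y_1\},\{x_1,x_2,y_1\}\}$, while $\chi(G_3)$ is their union. No relabeling turns one of these three into another.

**Lemma 1.** *If $\chi(G')=\chi(G)$, then $G$ and $G'$ have the same crossing adjacencies. They also have the same v-structures $u\to v\leftarrow t$ with $[u]\ne[t]$.*

### 2.3 Cross-faithfulness

For a re-encoding $z=h(x)$, put $L_x=Dh(x)^{-\top}$. This matrix is block diagonal over the clusters, and $\eta=L_x\xi$ means that
$$\sum_s\xi_s\,dx_s=\sum_w\eta_w\,dz_w\quad\text{at }x.$$

**Definition 4 (Cross-faithfulness).** A system $(G,p)$ is *cross-faithful* if every representation $(G',h)$ of $p$ satisfies $L_x\Lambda(G)\subseteq\Lambda(G')$ for a dense set of points $x$.

In words, no change of coordinates hides an interaction across clusters. If the left side of the displayed equation involves a child and some of its parents, from several clusters, then so must the right side.

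**Theorem 1 (Typicality).** *For every partition, the cross-faithful systems form a typical class.*

The difficulty is that one exceptional set must account for all re-encodings, including those tailored to $p$. The proof uses a quantity that they all preserve: the number of terms needed to write a function as a sum of products across clusters. It does not require the encodings to be smoother than the mechanisms. The same proof works with entire mechanisms and $C^2$ encodings.

## 3 Equivalence classes and learning

### 3.1 Equivalence classes of clustered DAGs

**Definition 5 (Crossing equivalence).** Two DAGs are *crossing equivalent* if their crossing imsets agree after a relabeling. A crossing edge $u\to v$ of $G$ is *reversible* if $v\to u$ occurs in some $G'$ with $\chi(G')=\chi(G)$.

An *inner insertion* or *inner deletion* adds or removes an edge whose head is a non-receiver both before and after the change. The result must be acyclic. A *move* is one of these operations or the reversal of a covered edge.

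**Theorem 2 (Transformational characterization).** *We have $\chi(G)=\chi(G')$ if and only if a sequence of moves transforms $G$ into $G'$.*

**Theorem 3 (Exact identifiability).** *For a function $\Phi$ of DAGs on $V$, the following are equivalent:*

1. *$\Phi$ is constant on crossing equivalence classes.*
2. *$\Phi$ is identifiable over the cross-faithful systems.*
3. *$\Phi$ is identifiable over some typical class.*

Thus no other typical assumption can identify a finer invariant. With singleton clusters there are no inner moves, and crossing equivalence is Markov equivalence. With one cluster, all DAGs are equivalent.

**Example 2.** Take $x\to z_1\leftarrow z_2\to y$ with clusters $X=\{x\}$, $Z=\{z_1,z_2\}$ and $Y=\{y\}$. This triplet is never-connecting in the terminology of [1], and its cluster independencies orient neither edge. Lemma 1 and Theorem 3 identify $X\to Z$.

**Example 3.** Take $x_1\to y\leftarrow x_2$ with clusters $X=\{x_1,x_2\}$ and $Y=\{y\}$. Insert $x_1\to x_2$, reverse $x_2\to y$, and then reverse $x_1\to y$. The cluster graph is now $Y\to X$. Discovery over variables would find this v-structure, but clustering loses it.

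### 3.2 A score-based learning algorithm

Define
$$c_G(t)=\sum_{v\in V}\left(t^{|pa(v)|}-t^{|pa(v)\cap[v]|}\right),\qquad \operatorname{cost}(G)=c_G(4|V|).$$
If every variable had $t$ levels, $(t-1)c_G(t)$ would count the parameters added by the crossing edges.

**Theorem 4 (Soundness and completeness of minimum cost).** *Let $(G,p)$ be cross-faithful. Every representation $(G',h)$ of $p$ has $\operatorname{cost}(G')\ge\operatorname{cost}(G)$. Equality holds if and only if $(G',h_*p)$ is cross-faithful, and in that case $G'$ is crossing equivalent to $G$.*

To learn from samples, fix a search space of systems and encodings. Let $\mathcal M(G')$ be the set of cluster laws that it produces with DAG $G'$. We require these sets to be weakly closed. This holds, for example, when the mechanisms and encodings range over compact sets in the uniform and locally uniform topologies, respectively.

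**Algorithm 1: Learning the class.** *Input: $n$ independent observations of the records.*

1. Accept $G'$ if some law in $\mathcal M(G')$ has a distribution function uniformly within $n^{-1/3}$ of the empirical distribution function.
2. Return the accepted DAGs of least cost.

Orientations can then be computed from any returned DAG. Call $v$ *removable* in $G$ if, for some $F\ni v$, the members of $\chi(G)$ containing $v$ are exactly the crossing sets $T$ with $v\in T\subseteq F$.

**Algorithm 2: Testing orientations.** *Input: $G$, and prescribed directions for some of its crossing edges.*

1. While possible, delete a vertex that is removable in the current induced subgraph and has no prescribed child left.
2. Accept if every vertex has been deleted.

**Proposition 1.** *(a) If the true system is cross-faithful and lies in the search space with its encodings, then almost surely, for all large $n$, Algorithm 1 returns a nonempty set of DAGs crossing equivalent to the true one.*

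*(b) Algorithm 2 runs in polynomial time. It accepts exactly when some $G'$ with $\chi(G')=\chi(G)$ has the prescribed directions.*

Prescribing a single edge tests whether it is reversible. The arrow $X\to Y$ occurs throughout the class exactly when directing every edge between $X$ and $Y$ toward $X$ is rejected.

### 3.3 Admissible partitions

Theorem 3 concerns conclusions that hold for all mechanisms of the non-receivers, including those that ignore their parents. A particular law may exclude further members of the class. In the admissible setting of [1], ordinary conditional independence accounts for all such exclusions.

**Theorem 5 (Compatible acyclic cluster graphs).** *Let $(G,p)$ be cross-faithful, and let $D$ be an acyclic graph over the clusters. Some cross-faithful system with cluster graph $D$ has the same cluster law if and only if $p$ is Markov to a DAG $H$ with cluster graph $D$ and $\chi(H)=\chi(G)$.*

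*If $p$ is also faithful to $G$ in the usual sense, this holds exactly when covered reversals and inner insertions transform $G$ into a DAG with cluster graph $D$.*

Covered reversals alone generate the Markov equivalence class. Inner insertions therefore describe exactly the additional ambiguity that comes from giving up the variables and all assumptions on mechanisms inside clusters.

## 4 Causal effects

An intervention on a set of clusters fixes their records and removes their mechanisms. The remaining variables have density $\prod_Xq_X$, where $X$ ranges over the other clusters and $q_X=\prod_{v\in X}p_v$. This formula is valid even when the cluster graph has cycles.

**Theorem 6 (Identification of effects).**

*(a) Let $(G,p)$ be cross-faithful, with no reversible crossing edge. Every cross-faithful system with the same cluster law has the same cluster graph. It also gives the records the same law under every intervention on a set of clusters.*

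*(b) If $G$ has a reversible crossing edge, every typical class contains two systems, with DAGs crossing equivalent to $G$, that have the same cluster law and disagree about such an intervention.*

**Example 4.** Suppose every receiver has a parent in its own cluster that is adjacent to none of its outside parents. By Lemma 1, no crossing edge is reversible, so part (a) applies. This includes $G_3$. The clusters may be internally dense, and the cluster graph may have any number of cycles.

## 5 Conclusions

A distribution over clusters can determine causal directions, cycles and effects on which cluster independencies are silent. The crossing imset describes this information exactly for arbitrary partitions, and it reduces to Markov equivalence when clusters are single variables.

The results have several limitations. They assume causal sufficiency, invertible encodings, and densities bounded above and away from zero in some coordinates. Typicality is topological, and no probability-one statement is claimed for a particular prior. Algorithm 1 establishes consistency by exhaustive search, without a rate. Efficient estimation and latent confounding remain open.

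## References

[1] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, E. Bareinboim. Causal discovery over clusters of variables in Markovian systems. *NeurIPS*, 2025.

[2] T. V. Anand, A. H. Ribeiro, J. Tian, E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

[3] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, E. Bareinboim. Causal discovery over clusters of variables in non-Markovian systems. Technical Report R-149, Causal AI Laboratory, Columbia University.

[4] P. Boeken, P. Forré, J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[5] D. Chicharro, M. Besserve, S. Panzeri. Causal learning with sufficient statistics: an information bottleneck approach. Preprint, 2020.

[6] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[7] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.

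[8] D. Dor, M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA, 1992.

[9] R. Ehrenborg, M. Readdy. On valuations, the characteristic polynomial, and complex subspace arrangements. *Advances in Mathematics*, 1998.

[10] S. Ferreira, C. K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.

[11] S. Garrabrant. Temporal inference with finite factored sets. Preprint, 2021.

[12] R. Hemmecke, S. Lindner, M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 2012.

[13] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[14] D. Janzing, P. O. Hoyer, B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.

[15] H. Morioka, A. Hyvärinen. Causal representation learning made identifiable by grouping of observational variables. *ICML*, 2024.

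[16] P. Parviainen, S. Kaski. Learning structures of Bayesian networks for variable groups. *International Journal of Approximate Reasoning*, 2017.

[17] M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

[18] Y. Sun et al. Causal representation learning from multimodal biomedical observations. *ICLR*, 2025.

[19] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[20] J. Wahl, U. Ninad, J. Runge. Vector causal inference between two groups of variables. *AAAI*, 2023.

[21] J. Wahl, U. Ninad, J. Runge. Foundations of causal discovery on groups of variables. *Journal of Causal Inference*, 2024.

[22] C. Yvernes et al. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396.

[23] K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: a general setting. *ICML*, 2024.

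## A Additional Background

We use two results of Chickering. Reversing a covered edge gives a Markov equivalent DAG [6]. If every d-separation of a DAG $H$ holds in a DAG $G$, then a sequence of covered reversals and edge insertions transforms $G$ into $H$ through DAGs [7]. The second result is needed only for the last sentence of Theorem 5.

The smooth mechanisms for any set of variables form an open subset of a closed affine subspace of a Fréchet space. This is a Baire space, so finitely many comeager subsets have a common point. Polynomial mechanisms are dense in it: approximate $p_v$ by a polynomial $f$, and replace $f$ by $f-\int_0^1f\,dx_v+1$.

## B Proofs

### B.1 Proof of Lemma 1

A crossing pair belongs to $\chi(G)$ exactly when it is adjacent. For the stated v-structure, $\{u,v,t\}\in\chi(G)$ and $\{u,t\}\notin\chi(G)$. Hence $u$ and $t$ are nonadjacent in $G'$, and the sink of $\{u,v,t\}$ in $G'$ must be $v$. ∎

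### B.2 Proof of Theorem 1

Fix $G$, $N$ and the mechanisms for $N$. Let $\mathcal P$ be the space of smooth mechanisms for $V\setminus N$.

**Step 1: a countable cover of the failures.** Suppose $(G,p)$ is not cross-faithful. There are then a representation $(G',h)$ and a nonempty open set, at each point $x$ of which some $\xi\in\Lambda(G)$ has $\eta=L_x\xi\notin\Lambda(G')$. Since $L_x$ is invertible and block diagonal, $\operatorname{supp}\eta$ is crossing. It is therefore not characteristic for $G'$.

Fix a topological order of $G'$, and let $w$ be the last element of $\operatorname{supp}\eta$. Let $A$ be the set of parents of $w$ in $G'$, let $B$ be the set of its other predecessors, and put $W=\{w\}\cup A\cup B$. Some $b\in B$ has $\eta_b\ne0$. With $S=\operatorname{supp}\xi$ and $\pi=h_W$, the following holds at $x$ for a large integer $M$:

> $(*)$ There are $\xi\in\mathbb R^S$ and $\eta\in\mathbb R^W$, of norm at most $M$, such that $\xi=D\pi(x)^\top\eta$ and $|\eta_w|,|\eta_b|,|\xi_s|\ge1/M$ for all $s\in S$.

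For fixed $(S,w,b,M)$, this condition is closed in $x$. By Baire's theorem, one such condition holds throughout a closed cube $U\subset(0,1)^V$ with rational vertices and nonempty interior. After increasing $M$:

- (i) $(*)$ holds throughout $U$, and the first two derivatives of $h$ are bounded by $M$ on $U$;
- (ii) the density of $z=h(x)$ lies between $1/M$ and $M$;
- (iii) $z_w\perp\!\!\!\perp z_B\mid z_A$.

There are countably many tuples $(S,w,A,B,b,U,M)$ with $S\in\chi(G)$. Fix one, and let $\mathcal B\subseteq\mathcal P$ consist of the mechanisms for which some re-encoding satisfies (i)–(iii). It suffices to prove that $\mathcal B$ is nowhere dense. Suppose instead that it is dense in a nonempty open set $\mathcal O$.

**Step 2: a perturbation along a diagonal.** Let $v$ be the sink of $S$, and choose $u\in S\setminus[v]$. Write $X=[u]$ and $\bar X=V\setminus X$. The *rank* of a function is the least number of terms needed to express it, almost everywhere, as a sum of products of a bounded function of the $X$-coordinates and a bounded function of the $\bar X$-coordinates. Rank is subadditive and submultiplicative, and marginalization does not increase it.

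Choose a point of $\mathcal O$ at which all receivers have polynomial mechanisms. Let $p^0$ be its density, and let $r$ be the product of its mechanisms other than that of $v$. The mechanism of a non-receiver has rank one. Hence $p^0$ and $r$ have rank at most some finite $\rho$.

Let $c$ be the center of $U$, and let $\delta$ be half its side length. Let $\psi$ be the probability measure on $[0,1]^S$ under which
$$x_u-c_u=x_v-c_v\ \text{ is uniform on }(-\delta,\delta),\qquad x_s=c_s\quad(s\in S\setminus\{u,v\}).$$
By mollification and polynomial approximation, there are polynomial probability densities $\psi_k\to\psi$ weakly, each a product of a function of $(x_u,x_v)$ and univariate functions of the other coordinates. Then $\bar\psi_k=\int_0^1\psi_k\,dx_v$ has rank one.

The variable $v$ is a receiver and $S\subseteq fa(v)$. Adding $\varepsilon_k(\psi_k-\bar\psi_k)$ to its mechanism therefore gives a point of $\mathcal O$ if $\varepsilon_k>0$ is small enough. Choose $\varepsilon_k$ sufficiently small, and then choose a point of $\mathcal B$ sufficiently close to this one. Its density $p^k$ satisfies
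$$p^k=p^0+\varepsilon_ke_k,\qquad \|e_k-(\psi_k-\bar\psi_k)r\|_\infty\to0,\qquad \varepsilon_k(1+\|e_k\|_\infty)^2\to0.$$
Let $h^k$ be a re-encoding satisfying (i)–(iii) for $p^k$, and put $\pi_k=h^k_W$.

For bounded $f$, let $T_kf$ be the density of the image of $f\,dx$ under $\pi_k$. The densities $p^k$ are uniformly bounded above and away from zero, so by (ii) the same is true of $T_k1$. Thus, for a constant $C$ independent of $k$,
$$\|T_kf\|_\infty\le C\|f\|_\infty,\qquad 1/C\le T_kp^0\le C.$$
Since $\pi_k$ acts separately on $X$ and $\bar X$, the operator $T_k$ does not increase rank.

For functions on $(0,1)^W$, define
$$Q(f,g)=f\,g_A-f_{wA}\,g_{AB},$$
where subscripts denote marginals. Condition (iii) gives $Q(T_kp^k,T_kp^k)=0$. Put
$$f^k=T_kp^0,\qquad m^k=T_k(\psi_kr),\qquad n^k=T_k(\bar\psi_kr).$$
Expanding the quadratic equation and dividing by $\varepsilon_k$ yields
$$Q(m^k,f^k)+Q(f^k,m^k)=R^k+o(1),\tag{1}$$
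where the error tends to zero uniformly and
$$R^k=Q(n^k,f^k)+Q(f^k,n^k)-\varepsilon_k^{-1}Q(f^k,f^k).$$
Both $f^k$ and $n^k$ have rank at most $\rho$, so $R^k$ has rank at most $6\rho^2$.

The left side of (1) equals
$$m^kf^k_A+f^km^k_A-m^k_{wA}f^k_{AB}-f^k_{wA}m^k_{AB}.$$
Here $m^k\ge0$ and $\int m^k\le\|r\|_\infty$. It follows that $R^k$ is bounded in $L^1$ and that
$$m^k\le CR^k+C^2\left(m^k_{wA}+m^k_{AB}\right)+o(1).\tag{2}$$

**Step 3: passage to the limit.** Pass to a subsequence along which $m^k\,dz$ and $R^k\,dz$ converge weakly on $[0,1]^W$ to a measure $m$ and a signed measure $R$. By (i) and the Arzelà–Ascoli theorem, we may also assume $\pi_k\to\pi$ in $C^1(U)$. The limit $\pi$ satisfies $(*)$ throughout $U$. Inequality (2) becomes
$$m\le CR+C^2\left(m_{wA}\otimes dz_B+m_{AB}\otimes dz_w\right).\tag{3}$$

Consider the bilinear form $(f,g)\mapsto\int f(z_{W\cap X})\,g(z_{W\cap\bar X})\,dR$ on continuous functions. Its minors of order $6\rho^2+1$ vanish, because they vanish for every $R^k$. Expanding the form around a largest nonsingular minor expresses $R$ as a finite sum of products of finite signed measures. Consequently,
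$$|R|\ll\mu\otimes\bar\mu\tag{4}$$
for finite measures $\mu$ and $\bar\mu$ on the two groups of coordinates.

Define
$$\Gamma=\{x\in\operatorname{int}U:\ x_u-c_u=x_v-c_v,\ \ x_s=c_s\text{ for }s\in S\setminus\{u,v\}\},$$
and let $\lambda$ be Lebesgue measure on this piece of an affine subspace. Take a continuous $\phi\ge0$ and a continuous cutoff $0\le\zeta\le1$ supported in $\operatorname{int}U$. Then
$$\int\phi\,m^k\,dz\ \ge\ \int(\phi\circ\pi_k)\,\zeta\,r\,\psi_k\,dx\ \longrightarrow\ \int(\phi\circ\pi)\,\zeta\,r\,d\psi\,dx_{V\setminus S}.$$
Since $r$ is bounded away from zero, there is a constant $c_0>0$ with
$$m\ge c_0\,\pi_*\lambda.\tag{5}$$

**Step 4: a set that contradicts (3)–(5).** Let $U_X$ be the projection of $\Gamma$ to the $X$-coordinates, and put $t_X=x_u-c_u$ on it. Define $U_{\bar X}$ and $t_{\bar X}=x_v-c_v$ in the same way. Write $\pi=(\pi_X,\pi_{\bar X})$ and $\eta=(\eta_X,\eta_{\bar X})$. On these slices, the coordinates in $S\setminus\{u,v\}$ are constant. Restricting $(*)$ therefore gives, at each point of $\Gamma$,
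$$dt_X=(\eta_X/\xi_u)\cdot d\pi_X\ \text{ on }U_X,\qquad dt_{\bar X}=(\eta_{\bar X}/\xi_v)\cdot d\pi_{\bar X}\ \text{ on }U_{\bar X}.\tag{6}$$

The differential of a $C^1$ map has locally constant rank on an open dense set. Both projections from $\Gamma$ are open. We can thus choose $x^*\in\Gamma$ such that $\pi_X|_{U_X}$ and $\pi_{\bar X}|_{U_{\bar X}}$ have differentials of constant rank near the respective components of $x^*$. Fix $\xi,\eta$ as in $(*)$ at $x^*$.

By the constant rank theorem, there are local $C^1$ coordinates, centered at $x^*_X$ and at its image, in which $\pi_X|_{U_X}$ is $(\alpha,\beta)\mapsto(\alpha,0)$. By (6), $t_X$ locally depends on $\alpha$ alone. In the target coordinates $(\alpha,\gamma)$, let $\theta$ be the $d\gamma$-component of the covector $\eta_X/\xi_u$ at the origin, and set
$$\tau_X(\alpha,\gamma)=t_X(\alpha)+\theta\cdot\gamma.$$
Then $\tau_X\circ\pi_X=t_X$ near $x^*_X$ in $U_X$, and $d\tau_X=\eta_X/\xi_u$ at $\pi_X(x^*_X)$. Construct $\tau_{\bar X}$ likewise.

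Since $\eta_w$ and $\eta_b$ are nonzero, $\tau_X-\tau_{\bar X}$ has nonzero partial derivatives in both $z_w$ and $z_b$ throughout a small open box $O_X\times O_{\bar X}$ around $\pi(x^*)$. Let $\Sigma$ be its zero set in this box. Every line parallel to the $z_w$-axis or the $z_b$-axis meets $\Sigma$ at most once. Hence $\Sigma$ is null for the last two measures in (3).

Let $E$ be the countable set of values $t$ for which $\bar\mu(O_{\bar X}\cap\{\tau_{\bar X}=t\})>0$. Put $\Sigma_0=\Sigma\cap\{\tau_X\notin E\}$. Fubini's theorem gives $(\mu\otimes\bar\mu)(\Sigma_0)=0$. By (3) and (4), $m(\Sigma_0)=0$.

On the other hand, $t_X=t_{\bar X}$ on $\Gamma$, so $\pi$ maps a neighborhood of $x^*$ in $\Gamma$ into $\Sigma$. The points of this neighborhood with $t_X\in E$ form a $\lambda$-null set. By (5), $m(\Sigma_0)>0$, a contradiction. ∎

**Remark.** The argument used only that polynomial mechanisms are dense, that small multiples of a polynomial are small, and that convergence implies uniform convergence on the cube. It therefore applies equally to $C^k$ mechanisms, and to entire mechanisms with locally uniform convergence on complex space.

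### B.3 Proof of Theorem 2

Moves preserve $\chi$. An inner move affects only characteristic sets inside one cluster. For a covered edge $u\to v$, the characteristic sets with sink $u$ or $v$ are the subsets of $pa(u)\cup\{u,v\}$ that meet $\{u,v\}$. This collection is unchanged by the reversal.

A childless vertex is removable, with $F=fa(v)$. The following lemma is a converse up to moves.

**Lemma 2.** *If $v$ is removable in $G$, a sequence of moves makes $v$ childless.*

*Proof.* Let $F$ witness removability. It continues to do so after any moves. Delete all edges into non-receivers. If $v$ still has a child, let $c$ be its first child in a topological order. Then $c$ is a receiver, so $fa(c)\in\chi(G)$ and $fa(c)\subseteq F$. No element of $pa(c)\setminus\{v\}$ is a descendant of $v$.

Suppose $v$ is a non-receiver, so that it now has no parents. Every $a\in pa(c)\setminus\{v\}$ lies in $[v]$. Otherwise $\{a,v\}\in\chi(G)$, although $a$ is neither a parent nor a child of $v$. Inserting all the edges $a\to v$ is therefore a sequence of inner moves, after which $v\to c$ is covered.

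Suppose instead that $v$ is a receiver. Then $fa(v)\subseteq F$, so $fa(v)\cup fa(c)\in\chi(G)$. Every element of this set except $c$ has a child in it. Its sink is therefore $c$, which gives $fa(v)\subseteq pa(c)$. Now $pa(c)$ is a crossing subset of $F$ containing $v$, so it is characteristic. Its sink is $v$, because any other sink would be a child of $v$ preceding $c$. Hence $pa(c)=fa(v)$, and again $v\to c$ is covered.

Reverse this edge and repeat. Each round reduces the number of children of $v$. ∎

Assume $\chi(G)=\chi(G')$, and use induction on $|V|$. Let $v$ be childless in $G'$. Removability depends only on $\chi$, so by Lemma 2 we may assume that $v$ is also childless in $G$.

If some member of $\chi(G)$ contains $v$, then in both graphs $fa(v)$ is the largest such member. Otherwise $v$ is a non-receiver in both, and we delete all edges into it. In either case $v$ has the same parents in both graphs.

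The crossing imset of an induced subgraph consists of the members of $\chi$ contained in its vertex set. Thus $\chi(G-v)=\chi(G'-v)$, and by induction moves connect these subgraphs. They remain moves when the childless vertex $v$ is restored. ∎

### B.4 Proofs of Theorems 3 and 4

Let $\Lambda_X(G)$ consist of the vectors in $\Lambda(G)$ whose support has its sink in cluster $X$. Write $\mathbf 1_S$ for the indicator function of $\mathbb R^S$. Sorting characteristic sets by their sinks gives
$$\mathbf 1_{\Lambda_X(G)}=\sum_{v\in X}\left(\mathbf 1_{fa(v)}-\mathbf 1_{pa(v)}-\mathbf 1_{fa(v)\cap X}+\mathbf 1_{pa(v)\cap X}\right)=:\sum_S\kappa^G_X(S)\,\mathbf 1_S.\tag{7}$$
Put $\kappa^G=\sum_X\kappa_X^G$, so that $\mathbf 1_{\Lambda(G)}=\sum_S\kappa^G(S)\mathbf 1_S$. Call $S$ *essential* if $\kappa^G(S)\neq0$.

Let $f=\sum_Ea_E\mathbf 1_E$ be a finite combination of indicators of distinct linear subspaces, with nonzero coefficients. If $E$ has the largest dimension among them, some point of $E$ lies in none of the others, and there $f=a_E$. This has two consequences. First, indicators of distinct subspaces are linearly independent, so
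$$\operatorname{val}(f)=\sum_Ea_Et^{\dim E}$$
is well defined and linear in $f$. Second, if $f\ge0$ and $f\ne0$, then $\operatorname{val}(f)$ has a positive leading coefficient. By (7), $\operatorname{val}(\mathbf 1_{L\Lambda(G)})=(t-1)c_G(t)$ for every invertible $L$.

**Lemma 3.** *Let $(G,p)$ be cross-faithful and let $(G',h)$ represent $p$. Then $\operatorname{cost}(G')\ge\operatorname{cost}(G)$. In case of equality, there is a relabeling $\sigma$ with $\chi(G')=\sigma\chi(G)$ such that, for every $x$ and every essential $S$,*
$$L_x\mathbb R^S=\mathbb R^{\sigma S}\qquad\text{and}\qquad L_x\Lambda(G)=\Lambda(G').$$

*Proof.* Take $x$ with $L_x\Lambda(G)\subseteq\Lambda(G')$. If the two sets are equal, then $c_G=c_{G'}$. If the inclusion is strict, $c_{G'}-c_G$ has a positive leading coefficient. Its coefficients are integers whose absolute values sum to at most $4|V|$, so it is positive at $t=4|V|$. This proves the inequality.

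If the costs are equal, it follows that $L_x\Lambda(G)=\Lambda(G')$ for a dense set of $x$. By linear independence, each such $L_x$ maps the subspaces of essential sets of $G$ bijectively to those of $G'$, preserving coefficients. The subspace $L_x\mathbb R^S$ varies continuously with $x$, and takes finitely many values on a dense set. Since the cube is connected, it is constant, say $\mathbb R^{S'}$. By (7), $L_x\Lambda(G)=\Lambda(G')$ everywhere.

The matrix $L_x$ also preserves the subspace of each cluster. Hence every intersection of essential sets and clusters has the same size as the intersection of their images. By inclusion–exclusion, corresponding cells of the two Venn diagrams have equal sizes. Matching these cells gives a relabeling $\sigma$ with $\sigma S=S'$ for all essential $S$. Equation (7) then gives $\chi(G')=\sigma\chi(G)$. ∎

*Proof of Theorem 4.* Lemma 3 gives the inequality and the crossing equivalence. If $(G',h_*p)$ is cross-faithful, applying the lemma to its representation $(G,h^{-1})$ shows that the costs are equal.

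Conversely, suppose the costs are equal, and let $(G'',k)$ represent $h_*p$. Then $(G'',k\circ h)$ represents $p$. For a dense set of $x$,
$$Dk(h(x))^{-\top}\Lambda(G')=D(k\circ h)(x)^{-\top}\Lambda(G)\subseteq\Lambda(G'').$$
Thus $(G',h_*p)$ is cross-faithful. ∎

*Proof of Theorem 3.* Theorem 4 gives (1)⇒(2), and Theorem 1 gives (2)⇒(3). Suppose $\Phi$ is identifiable over a typical class $\mathcal T$. By Theorem 2, it suffices to show that DAGs differing by one move or by a relabeling carry systems in $\mathcal T$ with a common cluster law.

For an inner move on an edge $a\to b$, take $N=\{b\}$ and give $b$ the uniform mechanism in both DAGs. The remaining mechanisms range over the same Baire space, and the two comeager sets supplied by Definition 2 intersect.

For a covered reversal, take $N=\emptyset$. Multiplying mechanisms is a homeomorphism onto the set of smooth positive densities Markov to the DAG, with inverse given by ratios of marginals. This set is the same for the two DAGs, so again the two comeager sets intersect. The same argument applies to a relabeling, which is a re-encoding and induces a homeomorphism of mechanism spaces. ∎

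### B.5 Proof of Proposition 1

(a) By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, the empirical distribution function is almost surely eventually within $n^{-1/3}$ of the true one. So $G'$ is eventually accepted if $\mathcal M(G')$ contains the true law. Otherwise the true law has positive distance from $\mathcal M(G')$, because uniform convergence of distribution functions implies weak convergence. Then $G'$ is eventually rejected. There are finitely many DAGs, and the true one is accepted, so Theorem 4 applies.

(b) Call an ordering an *elimination order* if each vertex is removable in the subgraph induced by itself and the later vertices. These are exactly the reversed topological orders of DAGs with crossing imset $\chi(G)$. One direction holds because childless vertices are removable. The other follows by applying Lemma 2 successively to the induced subgraphs. Thus, if Algorithm 2 accepts, its deletion order yields a DAG with the prescribed directions.

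Conversely, take an elimination order coming from such a DAG. A removable vertex stays removable when other vertices are deleted, since we may delete them from $F$. Whatever nonempty set remains during the algorithm, its first vertex in this order is removable and has no prescribed child left. The algorithm therefore cannot stop early.

To test removability of $v$, let $F$ be the union of $\{v\}$ and all crossing sets $fa(c)$ that contain $v$. Then $v$ is removable exactly when every crossing $T$ with $v\in T\subseteq F$ is characteristic. If $T$ fails, its last vertex $z$ in a topological order has a non-parent $a\in T\setminus\{z\}$. For any $e\in T\setminus[v]$, the set $\{v,e,a,z\}$ also fails. Only sets of size at most four need checking. ∎

### B.6 Proofs of Theorems 5 and 6

Let $(G,p)$ and $(G',p')$ be cross-faithful, with $p'=h_*p$. Call $S$ *stable* if $L_x\mathbb R^S=\mathbb R^S$ for all $x$. By Theorem 4 and Lemma 3, we may relabel $G'$ so that $\chi(G')=\chi(G)=:\chi$ and all essential sets are stable.

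Clusters are stable, as are unions and intersections of stable sets. For stable $S$, the $S$-components of both $h$ and $h^{-1}$ depend only on the $S$-coordinates. Thus $h_S$ is a diffeomorphism of $(0,1)^S$, and
$$p_S=(p'_S\circ h_S)\prod_YJ_{S\cap Y},\qquad J_T=|\det Dh_T|,\tag{8}$$
where $Y$ ranges over the clusters and $J_\emptyset=1$.

**Lemma 4.** *Suppose that $G'$ has an acyclic cluster graph, or that it has no reversible crossing edge. Then every $S$ with $\kappa_X^{G'}(S)\ne0$ for some cluster $X$ is stable.*

*Proof.* Write $a\preceq b$ if $a$ belongs to every essential set and every cluster that contains $b$. This is a preorder, and $(L_x)_{ab}=0$ unless $a\preceq b$. So $L_x$ is block triangular, with one block for each class of the preorder. Gaussian elimination expresses it as a product of diagonal matrices and shears $\xi_a\mapsto\xi_a+t\xi_b$, with $a\preceq b$ and $a\ne b$.

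It suffices to show that these shears preserve each $\Lambda_X(G')$. By linear independence they then permute the subspaces with nonzero coefficients in (7), and by continuity in $t$ they fix each of them.

Such a shear preserves the subspace of every essential set, and hence preserves $\Lambda(G')$. Therefore
$$T\in\chi\iff T\cup\{a\}\in\chi\qquad\text{whenever }b\in T,\ a\notin T.\tag{9}$$
We must show that, when these two sets belong to $\chi$, their sinks lie in the same cluster. If they do not, the sink of $T\cup\{a\}$ is $a$, and the sink $z$ of $T$ lies outside $[a]=[b]$. Then $G'$ contains $b\to z\to a$. This is impossible if its cluster graph is acyclic.

If no crossing edge is reversible, $b\to z\to a$ occurs in every DAG with crossing imset $\chi$. Choose such a DAG with $|pa(a)|$ minimal. By (9), $\{a,b,z\}\in\chi$, and its sink must be $a$. So $pa(a)$ contains $b$ and $z$. Since $fa(a)\in\chi$, (9) gives $pa(a)\in\chi$. Let $y$ be its sink. Then $fa(y)\supseteq pa(a)$ belongs to $\chi$, contains $b$, and does not contain $a$. By (9), $fa(y)\cup\{a\}\in\chi$, and its sink must be $a$. Thus $pa(a)=fa(y)$. Reversing the covered edge $y\to a$ contradicts minimality. ∎

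*Proof of Theorem 5.* If $H$ exists, then $(H,p)$ is cross-faithful, because Definition 4 depends on the DAG only through $\chi$.

Conversely, let $(G',p')$ be as above, with acyclic cluster graph $D$. Parents below refer to $G'$. For receivers $r,r'$ in a cluster $X$, say that $r'$ *follows* $r$ if it is the only receiver in $X$ with parent set $fa(r)$. This relation partitions the receivers into chains. For a chain $K$, let $P$ be the parent set of its first element. Each element of $K$ has as parents $P$ and the earlier elements of $K$.

For $S\not\subseteq X$, equation (7) gives
$$\kappa_X^{G'}(S)=\#\{r\in X:fa(r)=S\}-\#\{r\in X:pa(r)=S\}.$$
The first count is at most one. By maximality of the chain, this coefficient is nonzero at both $P$ and $P\cup K$. Both sets are stable by Lemma 4.

Choose a topological order in which every chain is consecutive. One is obtained by moving the later elements of each chain next to its first element. List the chains as $K_1,\dots,K_n$, with parent sets $P_1,\dots,P_n$. Define the stable sets
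$$I_0=\emptyset,\qquad A_j=I_{j-1}\cup P_j,\qquad I_j=A_j\cup K_j,\qquad A_{n+1}=V.$$
Each $A_j\setminus I_{j-1}$ consists of non-receivers.

Start from the product of the mechanisms preceding $K_j$, or of all mechanisms if $j=n+1$, and integrate out the variables outside $A_j$. These variables occur only in mechanisms of non-receivers. Hence
$$p'_{A_j}=\omega_j\prod_{i<j}p'(K_i\mid P_i),$$
where $\omega_j$ is a product of single-cluster functions. For $j\le n$, the same integration gives $p'_{I_j}=p'_{A_j}\,p'(K_j\mid P_j)$. Thus, under $p'$:

- $K_j$ is independent of $A_j\setminus P_j$ given $P_j$;
- the conditional density of $A_j\setminus I_{j-1}$ given $I_{j-1}$ is a product of single-cluster functions.

By (8), both statements also hold under $p$. In the second, each factor can be normalized to be a conditional density within its own cluster.

Order the variables as $A_1,\ K_1,\ A_2\setminus I_1,\ K_2,\dots,V\setminus I_n$. Define $H$ by keeping the parents of every receiver, and giving each non-receiver all earlier variables of its cluster as parents. By the chain rule, $p$ is Markov to $H$. The receivers and their parents are unchanged, so $\chi(H)=\chi$ and the cluster graph of $H$ is $D$.

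Finally, suppose $p$ is faithful to $G$. If $p$ is Markov to $H$, every d-separation of $H$ holds in $G$. By [7], covered reversals and insertions transform $G$ into $H$. No such step shrinks $\chi$, and every insertion that is not inner strictly enlarges it. So $\chi(H)=\chi(G)$ forces all insertions to be inner. Conversely, covered reversals and inner insertions preserve both $\chi$ and the Markov property of $p$. ∎

*Proof of Theorem 6.* (a) Let $(G',p')$ be as above. The two DAGs have the same directed crossing edges, and hence the same cluster graph. If a set in $\chi$ has different sinks in $G$ and $G'$, the edge between those sinks is reversed, so they lie in one cluster. Therefore $\Lambda_X(G)=\Lambda_X(G')$, and the two DAGs have the same coefficients $\kappa_X$.

Each mechanism is a ratio $p_{fa(v)}/p_{pa(v)}$. By (7),
$$\log q_X=\sum_S\kappa_X(S)\log p_S+(\text{a function of }x_X),$$
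and likewise for $q'_X$. All sets with $\kappa_X(S)\ne0$ are stable by Lemma 4. By (8),
$$\log q_X-\log(q'_X\circ h)=\sum_Y\sum_{S:\,\kappa_X(S)\neq 0}\kappa_X(S)\log J_{S\cap Y}+(\text{a function of }x_X).$$
For $Y\ne X$, the terms of (7) come in pairs with opposite signs and the same intersection with $Y$, so the inner sum vanishes. The ratio
$$a_X=\frac{q_X}{(q'_X\circ h)\,J_X}$$
therefore depends only on $x_X$. Equation (8) with $S=V$ gives $\prod_Xa_X=1$, so each $a_X$ is constant. Its numerator and denominator both integrate to one over $x_X$, so $a_X=1$. Thus $h$ carries every cluster-interventional law of the first system to the corresponding law of the second, and the laws of the records agree.

(b) By Theorem 2, some sequence of moves starting from $G$ reverses a crossing edge. One of its steps must be the covered reversal of a crossing edge $u\to v$. Let $P=pa(u)$ before this step. As in the proof of Theorem 3, a comeager set of densities gives systems in the typical class on both DAGs involved.

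The condition that the mechanism of $v$ depends on $x_u$ is open and dense, so we may impose it as well. Use the same encodings for both systems. The reversal replaces the factor $p(x_v\mid x_u,x_P)$ in $q_{[v]}$ by $p(x_v\mid x_P)$, and changes no other factor of $q_{[v]}$. The systems have the same cluster law, but they disagree under some intervention on all clusters other than $[v]$. ∎
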